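# On the Anytime Complexity of Crowd Mining: Tight Bounds in the Number of Itemsets and the Taxonomy Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much can be learned about the frequent itemsets over a taxonomy from a limited number of crowd queries, each revealing whether one itemset is frequent. For taxonomies of width $d\ge2$ with $N$ itemsets, and no bound on itemset size, we show that classifying all itemsets takes $\Theta(N^{1-1/d}/\sqrt d)$ queries in the worst case. For every budget below a constant fraction of this quantity, we determine the worst-case number of itemsets that must stay unclassified, up to an absolute constant factor. The greedy rule of Amarilli, Amsterdamer and Milo attains all these bounds without knowing the budget. We also show that on each individual taxonomy with $n$ items, this rule is within a factor $O(\log\log n)$ of the optimal worst-case number of queries. That factor can be attained when itemsets are limited to one item.

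## 1 Introduction

Some data is recorded nowhere and can be mined only by asking people about it. Amarilli, Amsterdamer and Milo [1] model this situation with an oracle, the crowd, that says whether an itemset is frequent. A known taxonomy makes each answer informative about other itemsets. If people often play tennis in a park, then they often do sport outdoors. If they rarely do sport outdoors, there is no need to ask about tennis in a park.

A survey may be stopped at any moment. For this case, [1, §6] proposes a greedy rule: ask about the itemset that classifies the most itemsets under the less helpful answer. That paper studies the cost of computing the rule, but gives no guarantee on what it achieves. This suggests the following question. *How many itemsets must remain unclassified after $q$ queries, and does the greedy rule leave more?*

We answer it in the worst case over all taxonomies with a given number $N$ of itemsets and a given width $d$, which is the size of the largest itemset.

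**Results.** Assume that $d\ge2$ and that the itemset size is unrestricted, and put
$$B=N^{1-1/d}/\sqrt d .$$
Table 1 summarizes our main result. The upper bounds hold for the greedy algorithm on every taxonomy with these parameters. The lower bounds hold for every algorithm on one such taxonomy, which exists for every feasible pair $(N,d)$. All constants are absolute, although they are large and we have not optimized them.

| Quantity | Range | Worst case |
|---|---|---|
| Queries to classify all itemsets | | $\Theta(B)$ |
| Unclassified after $q$ queries | $\lambda\le d$ | $\Theta\big(\min\{N,\ B\,(1+\lambda/\ln(2d/\lambda))\}\big)$ |
| Unclassified after $q$ queries | $\lambda\ge d$ | $\Theta\big(N\min\{1,\ \sqrt d\;q^{-1/(d-1)}\}\big)$ |

*Table 1: Main results (Cor. 4.3), where $1\le q\le B/24$ and $\lambda=\ln(B/q)$.*

Itemset taxonomies are exactly the finite distributive lattices, and $d$ is the dimension of the lattice. It follows that a distributive lattice of size $N$ and dimension $d\ge2$ has width $O(B)$ and $2^{O(B)}$ antichains. This was known for grids [6], and the width bound was known up to a factor depending on $d$ [14].

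We also compare the greedy algorithm with the best algorithm for each individual taxonomy. With $n\ge4$ items, it loses a factor $O(\log\log n)$ in the number of queries needed to classify everything, whether or not the itemset size is bounded. For itemsets of size at most one, we show that this factor is tight.

**Paper organization.** Section 2 defines the setting. Section 3 proves the structural theorem on which the main bounds rest, and Section 4 derives the complexity results. Section 5 discusses related work and Section 6 concludes. Three calculations are deferred to Appendix A.

## 2 Preliminaries

We use the model of [1]. A *taxonomy* $\Psi$ is a poset on $n$ items, and its *width* $d$ is the size of its largest antichain. An *itemset* is an antichain of $\Psi$, which we identify with the order ideal that it generates. Under inclusion of ideals, the itemsets form a distributive lattice $\mathrm I(\Psi)$, the *itemset taxonomy*. If $x\le y$, then $x$ is an *ancestor* of $y$ and $y$ is a *descendant* of $x$. Both terms allow equality.

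The unknown predicate $\mathrm{freq}$ is monotone: ancestors of frequent itemsets are frequent. Every monotone predicate arises from some database [1]. These predicates correspond to the antichains of $\mathrm I(\Psi)$, which form the *solution taxonomy* $\mathrm S(\Psi)$. A *crowd query* returns $\mathrm{freq}(x)$ for a chosen $x$, without error. For a given $\Psi$, the optimal worst-case number of queries needed to identify $\mathrm{freq}$ is $\Theta(\log|\mathrm S(\Psi)|)$ [1, 11].

Let $N$ be the number of itemsets. Subsets of an antichain are antichains, so $N\ge2^d$. Except in Section 4.2, we assume $d\ge2$. We write
$$h=N^{1/d}\ge2,\qquad B=\frac{N}{h\sqrt d},\qquad V(t)=\binom{t+d-1}{d-1}.$$
Since $V(t)=\prod_{j=1}^{d-1}(1+t/j)$, we have
$$V(2t)\ge\tfrac32V(t)\qquad(t\ge1).\tag{1}$$

**Coordinates.** By Dilworth's theorem [5], $\Psi$ can be partitioned into $d$ chains. Represent an ideal by the number of items that it takes from each chain. This identifies $\mathrm I(\Psi)$ with a subset of $\mathbb Z^d$ closed under coordinatewise minimum $\wedge$ and maximum $\vee$.

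**Example 2.1.** The running example of [1] has the chains *cycling* < *bicycle touring* and *sport* < *indoor cycling*, with the further relation *cycling* < *indoor cycling*. Its itemsets are $\{0,1,2\}^2\setminus\{(0,2)\}$. In general the enclosing grid can be far larger than $N$, so bounds for grids do not suffice.

We use Daykin's inequality [3]: any subsets $P,R$ of a finite distributive lattice satisfy $|P||R|\le|P\wedge R|\,|P\vee R|$, where $P\wedge R$ and $P\vee R$ are the sets of pairwise meets and joins.

**The greedy algorithm.** An itemset is *classified* if it is an ancestor of a query answered "frequent" or a descendant of one answered "infrequent". The set $U$ of unclassified itemsets is *convex*: if $x\le y\le x'$ and $x,x'\in U$, then $y\in U$.

**Definition 2.2 ([1, §6]).** The *value* of $x\in U$ is the smaller of its number of ancestors in $U$ and its number of descendants in $U$. While $U\ne\emptyset$, the *greedy algorithm* queries an itemset of maximum value, breaking ties arbitrarily.

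The algorithm runs in time polynomial in $N$. Our upper bounds start from the following observation.

**Lemma 2.3.** *If all values are at most $K$, then $U$ is the union of two convex sets $U^-$ and $U^+$, where each member of $U^-$ has at most $K$ ancestors in $U$ and each member of $U^+$ has at most $K$ descendants in $U$.*

*Proof.* Define the two sets by these conditions. They cover $U$. They are respectively closed downwards and upwards within the convex set $U$, so they are convex. ∎

## 3 Thin Sets of Itemsets

By Lemma 2.3, we need to bound the size of convex sets with few comparable pairs.

**Definition 3.1 (Thin set).** For an integer $t\ge1$, a set $\mathcal A$ of itemsets is *$t$-thin* if it is convex and each of its members has at most $\binom{t+d}{d}$ ancestors in $\mathcal A$.

For instance, antichains are $1$-thin, and any $t+1$ consecutive levels of a grid form a $t$-thin set.

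**Theorem 3.2.** *There is an absolute constant $C\ge1$ such that, in every taxonomy of width $d\ge2$ with $N$ itemsets, every $t$-thin set has at most $CtB$ members. The same holds with descendants in place of ancestors.*

The second statement follows from the first by reversing the order of $\Psi$. For the first, we replace itemsets by boxes in $\mathbb R^d$ and move a random point slightly downwards. The move barely changes the distribution of the point, so it rarely leaves $\mathcal A$. Yet it can connect too many pairs of boxes to stay inside a thin set. Hence the point rarely starts in $\mathcal A$.

### 3.1 From Itemsets to Boxes

Let $\rho_1(z)=\frac12e^{-|z|}$ on $\mathbb R$ and $\rho(z)=2^{-d}e^{-\|z\|_1}$ on $\mathbb R^d$. The same symbols denote the corresponding probability measures. We use the triangular map of Rosenblatt [15] and Knothe.

**Lemma 3.3.** *There is an order-preserving map $\Phi:\mathbb R^d\to\mathrm I(\Psi)$ under which the preimage of each itemset is a box of $\rho$-measure $1/N$. Write $Q(z)=\prod_iI_i(z)$ for the box containing $z$. Then $I_i(z)$ depends only on $z_1,\dots,z_i$, and for fixed $z_1,\dots,z_{i-1}$ these intervals partition $\mathbb R$.*

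*Proof.* Let $X$ be a uniformly random itemset. For a prefix $u\in\mathbb Z^{i-1}$ of an itemset, put $F_u(j)=\Pr[X_i\le j\mid X_{<i}=u]$.

We claim that $F_v(j)\le F_u(j)$ for prefixes $u\le v$. Apply Daykin's inequality to the itemsets with prefix $u$ and $x_i>j$, and those with prefix $v$ and $x_i\le j$. Their meets have prefix $u$ and $x_i\le j$. Their joins have prefix $v$ and $x_i>j$. Thus $(1-F_u(j))F_v(j)\le F_u(j)(1-F_v(j))$, which is the claim.

Define $x=\Phi(z)$ one coordinate at a time: $x_i$ is the least $j$ with $F_{x_{<i}}(j)\ge\rho_1((-\infty,z_i])$. By the claim and induction on $i$, the map preserves order. The preimage of $x$ is a box whose $i$-th side has measure $\Pr[X_i=x_i\mid X_{<i}=x_{<i}]$, and these probabilities multiply to $1/N$. The last statement holds by construction. ∎

Let $s_i=s_i(z)\in(0,\infty]$ be the length of $I_i(z)$. This interval contains a subinterval of length $\min(s_i,1)$ within distance $1$ of $z_i$, so
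$$\rho_1(I_i(z))\ge\frac{\min(s_i,1)}{2e^{|z_i|+1}}.\tag{2}$$
Multiplying over $i$ gives
$$\prod_i\min(s_i,1)\le(2e^{12}/h)^d\qquad\text{whenever }\|z\|_1\le11d.\tag{3}$$

### 3.2 Random Shifts

Fix a $t$-thin set $\mathcal A$. Put $\tilde{\mathcal A}=\Phi^{-1}(\mathcal A)$, $a=\rho(\tilde{\mathcal A})=|\mathcal A|/N$ and $K=\binom{t+d}{d}$. We will use
$$K\le\big(e(1+d/t)\big)^t,\qquad K\le\big(e(1+t/d)\big)^d.\tag{4}$$

A *shift* is a random vector $\xi$ with independent, identically distributed coordinates that have a density on $[0,\Delta]$ and mean $\mu$. With $\xi'$ an independent copy, let
$$g(z,\xi)=\Pr\nolimits_{\xi'}\big[z-\xi+\xi'\in Q(z)\big].$$
This is the probability that a fresh upward move returns to the box of $z$. Call $z$ *good* if $g(z,\xi)\le e^{-4\mu d}/(8K)$ with probability at least $3/4$ over $\xi$.

**Lemma 3.4.** *The set $G$ of good points of $\tilde{\mathcal A}$ satisfies $\rho(G)\le2e^{\Delta}\mu\sqrt d+a/4$.*

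*Proof.* Let $Z\sim\rho$ be independent of $\xi$, and put $Y=Z-\xi$ and $\varepsilon=e^{-4\mu d}/(8K)$. Let $E$ be the event that $Z\in G$, $\|\xi\|_1\le4\mu d$ and $g(Z,\xi)\le\varepsilon$. By Markov's inequality and goodness, $\Pr[E]\ge\rho(G)/2$. We split $E$ according to whether $Y\in\tilde{\mathcal A}$.

*Leaving $\tilde{\mathcal A}$.* The density of $Y_i$ relative to $\rho_1$ lies between $\mathbb Ee^{-\xi_i}$ and $\mathbb Ee^{\xi_i}$, hence within $\eta=e^\Delta\mu$ of $1$. Its mean under $\rho_1$ is $1$, so its second moment is at most $1+\eta^2$. By Cauchy–Schwarz, the total variation distance between $Y$ and $Z$ is at most
$$\min\Big\{1,\ \tfrac12\sqrt{(1+\eta^2)^d-1}\Big\}\le\eta\sqrt d.$$
Let $W$ be the preimage of the set of descendants of members of $\mathcal A$. Then $Y\in W$ implies $Z\in W$. By convexity, $Z\in\tilde{\mathcal A}$ and $Y\in W$ together imply $Y\in\tilde{\mathcal A}$. Therefore
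$$\Pr[E,\ Y\notin\tilde{\mathcal A}]\le\Pr[Z\in W,\ Y\notin W]=\Pr[Z\in W]-\Pr[Y\in W]\le\eta\sqrt d.$$

*Staying in $\tilde{\mathcal A}$.* Let $\kappa$ be the density of $\xi$. The pair $(Y,Z)$ has density $\rho(z)\kappa(z-y)$, which on $E$ is at most $e^{4\mu d}\rho(y)\kappa(z-y)$. Fix $y\in\tilde{\mathcal A}$. On $E$, the point $z$ lies in the box $Q$ of a descendant of $\Phi(y)$ in $\mathcal A$, and this box satisfies $\int_Q\kappa(z'-y)\,dz'\le\varepsilon$. Integrating over $z$ and then over $y$ gives
$$\Pr[E,\ Y\in\tilde{\mathcal A}]\le e^{4\mu d}\varepsilon\,\frac{|\{(x,x')\in\mathcal A^2:x\le x'\}|}{N}\le e^{4\mu d}\varepsilon Ka=\frac a8 .$$
Adding the two bounds proves the lemma. ∎

We need a shift with small mean for which most points are good. The difficulty is that a box may have many moderately short sides or a few extremely short ones. We therefore use the *$(p,\Delta)$-shift*, which acts on all scales and is defined by
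$$\Pr[\xi_i\le r]=(r/\Delta)^p\qquad(0\le r\le\Delta).$$
Its mean is at most $p\Delta$. For $p=1$ it is uniform.

Let $\alpha_i=z_i-\inf I_i(z)$, so that $\alpha_i\le s_i$. The *score* of $z$ at scale $\Delta$ is $\sigma(z)=\sum_i\sigma_i$, where
$$\sigma_i=\begin{cases}\ln(\Delta/s_i)&\text{if }s_i\le\Delta/4,\\ 1&\text{if }\alpha_i\le\Delta/4<s_i,\\ 0&\text{if }\alpha_i>\Delta/4.\end{cases}$$
The next three lemmas are proved in Appendix A.

**Lemma 3.5.** *For the $(p,\Delta)$-shift with $p\le1/4$, if $p\,\sigma(z)\ge64t$, then $g(z,\xi)\le p^{7t}$ with probability at least $3/4$.*

**Lemma 3.6.** *At scale $\Delta=64$, we have $\rho\{z:\sigma(z)<d/100\}\le0.9^d$.*

**Lemma 3.7.** $\rho\{z\in\tilde{\mathcal A}:\|z\|_1>11d\}=O\big(t/(h\sqrt d)\big)$.

### 3.3 Proof of Theorem 3.2

Let $h_0=e^{80}$, and let $C_0\ge h_0$ be an absolute constant, to be fixed in Case 1. If $t\ge h\sqrt d/C_0$, then $|\mathcal A|\le N\le C_0tB$. So assume $t<h\sqrt d/C_0$.

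It suffices to find a shift with $\Delta\le64$ and $\mu=O(t/(dh))$ such that the points of $\tilde{\mathcal A}$ that are not good have measure $O(t/(h\sqrt d))$. Lemma 3.4 then gives $a\le a/4+O(t/(h\sqrt d))$, that is, $|\mathcal A|=O(tB)$.

*Case 1: $h<h_0$.* Take $\Delta=64$ and $p=6400t/d$, so that $p<6400h_0/C_0$. We have $\mu=O(t/d)=O(t/(dh))$. By (4), $8Ke^{4\mu d}\le(C_1/p)^t$ for an absolute constant $C_1$ independent of $C_0$. Choose $C_0$ large enough to ensure $p\le\min\{1/4,1/C_1\}$. Then $8Ke^{4\mu d}\le p^{-7t}$, and by Lemma 3.5 every point of score at least $d/100$ is good. By Lemma 3.6, the other points have measure at most $0.9^d=O(t/(h\sqrt d))$.

In the remaining cases we show that every $z$ with $\|z\|_1\le11d$ is good. This suffices by Lemma 3.7.

*Case 2: $h\ge h_0$ and $t\le d/4$.* Take $\Delta=h_0/h\le1$ and $p=t/d$, so that $\mu\le h_0t/(dh)$. In every coordinate,
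$$\sigma_i\ge\ln\frac{\Delta}{4\min(s_i,1)},$$
because the right side is negative when $s_i>\Delta/4$. By (3), $\sigma(z)\ge d\ln(h_0/(8e^{12}))\ge64d$. Moreover $\mu d\le t$, so (4) gives
$$8Ke^{4\mu d}\le(10e^5/p)^t\le p^{-7t}.$$
By Lemma 3.5, $z$ is good.

*Case 3: $h\ge h_0$ and $t>d/4$.* Take $p=1$ and $\Delta=h_0t/(dh)$. Our assumption on $t$ gives $\Delta\le1$, and $\mu=\Delta/2$. By (3), for every $\xi$,
$$g(z,\xi)\le\prod_i\frac{\min(s_i,1)}{\Delta}\le\Big(\frac{2e^{12}d}{h_0t}\Big)^d .$$
By (4), $8Ke^{4\mu d}\le(15e^3t/d)^d$. Since $30e^{15}\le h_0$, the point $z$ is good. ∎

## 4 Crowd Complexity

### 4.1 With Respect to Size and Width

Throughout, $C$ is the constant of Theorem 3.2.

**Lower bound.** We use a single predicate on a nearly balanced grid. The bound holds even for an algorithm that knows the predicate in advance.

**Proposition 4.1.** *For all integers $d\ge2$ and $N\ge2^d$, there are a taxonomy of width $d$ with exactly $N$ itemsets and a predicate with the following property. For every integer $t\ge0$, any set of at most $B/(24V(t))$ queries leaves $\Omega(\min\{N,(t+1)B\})$ itemsets unclassified.*

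*Proof.* Choose $h_1,\dots,h_d\in\{\lfloor h\rfloor,\lfloor h\rfloor+1\}$ with product $N'\in(2N/3,N]$. This is possible because raising one factor multiplies the product by at most $3/2$. Take $d$ disjoint chains with $h_i-1$ items each, and place a chain of $N-N'$ further items above all of them. The itemsets form an $h_1\times\dots\times h_d$ grid followed by a chain, and there are $N$ of them.

The *level* of a grid point is its coordinate sum. The level sizes are unimodal and symmetric about the mean level $m$ [4]. Put $H=h\sqrt d=N/B$. The variance of the level is $\sum_i(h_i^2-1)/12\le H^2/4$. By Chebyshev's inequality, at least $N/2$ grid points lie on the at most $3H$ levels within distance $H$ of $m$.

Let $r=\lfloor m\rfloor$, and let $s$ be an integer with $0\le s\le H/(8C)$. At most $2s$ levels have more points than level $r-s$. Each is an antichain, so by Theorem 3.2 they hold at most $2sCB\le N/4$ points in total. Hence level $r-s$ has at least $(N/4)/(3H)=B/12$ points.

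Declare frequent exactly the grid points of level at most $r$. A point of level $r-s$ can be classified only by querying a frequent descendant, and each such query classifies at most $V(s)$ points of that level. So for every $s\le\min\{t,H/(8C)\}$, level $r-s$ keeps at least $B/24$ unclassified points. There are at least $\min\{t+1,H/(8C)\}$ such levels. ∎

**Upper bound.** The greedy algorithm matches this for all $t$ at once.

**Theorem 4.2.** *Consider any taxonomy of width $d\ge2$ with $N$ itemsets, any predicate, and any integer $t\ge0$. The greedy algorithm asks at most $24CB/V(t)$ queries while more than $4CtB$ itemsets are unclassified. In particular, it identifies $\mathrm{freq}$ with $O(N^{1-1/d}/\sqrt d)$ queries.*

*Proof.* Let $t\ge1$ and suppose that $|U|>4CtB$. By Lemma 2.3 and Theorem 3.2 with parameter $2t$, some itemset has value greater than
$$\binom{2t+d}{d}=\sum_{s=0}^{2t}V(s)\ge tV(t).$$
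For $j\ge0$, consider the queries asked while $4C2^jtB<|U|\le8C2^jtB$. Each classifies at least $2^jtV(2^jt)$ new itemsets, so there are at most $8CB/V(2^jt)$ of them. By (1), the sum over $j$ is at most $24CB/V(t)$.

For $t=0$, use the case $t=1$ and allow one query for each remaining itemset. Since $V(1)\ge2$, the total is at most $16CB$. ∎

**Corollary 4.3.** *For all $d\ge2$ and $N\ge2^d$, Table 1 gives the worst case over taxonomies of width $d$ with $N$ itemsets, both for the greedy algorithm and for the best algorithm. Over the same taxonomies, the maximum width of $\mathrm I(\Psi)$ and the maximum of $\log|\mathrm S(\Psi)|$ are both $\Theta(B)$.*

*Proof.* The first row is the case $t=0$ of the two bounds. The width of $\mathrm I(\Psi)$ is at most $\log_2|\mathrm S(\Psi)|$, which is at most the worst-case number of greedy queries. The proof of Prop. 4.1 exhibits an antichain of size at least $B/12$. This proves the last statement.

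For $x\ge1$, let $T(x)=\min\{t:V(t)>x\}$. By (1), multiplying $x$ by a constant changes $T(x)$ by at most a constant factor. Apply Theorem 4.2 with $t=T(24CB/q)$ and Prop. 4.1 with $t=T(B/(24q))-1$. Both give $\Theta(\min\{N,\,B\,T(e^\lambda)\})$ unclassified itemsets.

It remains to estimate $T$, using $(m/k)^k\le\binom mk\le(em/k)^k$. For $1\le t\le d$ we get $\ln V(t)=\Theta(t\ln(2d/t))$, and for $t\ge d$ we get $V(t)^{1/(d-1)}=\Theta(t/d)$. Thus $T(e^\lambda)$ is $\Theta(1+\lambda/\ln(2d/\lambda))$ for $\lambda\le d$, and $\Theta(de^{\lambda/(d-1)})$ for $\lambda\ge d$. The last row follows because $B^{d/(d-1)}=\Theta(N/\sqrt d)$. ∎

### 4.2 With Respect to the Solution Taxonomy

A particular taxonomy may be much easier than the worst one of its size and width, so we now compare with its own optimum. Let $P$ be either $\mathrm I(\Psi)$ or its subposet $\mathrm I^{(k)}(\Psi)$ of itemsets of size at most $k$, where $k\ge1$ and size counts the items of the antichain. Let $2^\Lambda$ be the number of antichains of $P$. The optimal crowd complexity on $P$ is $\Theta(\Lambda)$ [1, 11].

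**Lower bound.** The greedy algorithm can be made to search several layers in turn, although the hard part of any predicate lies in only one.

**Proposition 4.4.** *There are taxonomies with arbitrarily many items $n$ such that the greedy algorithm asks $\Omega(\Lambda\log\log n)$ queries on $\mathrm I^{(1)}(\Psi)$ for some predicate.*

*Proof.* Take $r$ layers, where layer $i$ consists of $2^{r-i}$ disjoint chains of $2^{2^i}$ items. Every item of layer $i$ is below every item of the layers $i'<i$. Each antichain lies within one layer, and $P$ adds only a least element. Hence $\Lambda=O(2^r)$ and $\log\log n=\Theta(r)$. Let all itemsets be frequent.

Fix a chain of layer $i$, and let $S\le2^{r+2^{i-1}}$ be the number of items above that layer. Suppose that none of these has been queried and that the top $m$ items of the chain are unclassified. If $m>2S$, a middle one has value greater than $S$, so the next query is not above layer $i$.

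Suppose the query is the $j$-th lowest of these $m$ items. It has $m-j+1+S$ unclassified descendants and at least $j$ unclassified ancestors. We must have $m-j+1+S\ge j-1$, since otherwise its predecessor would have larger value. So the query at most halves $m+S+2$. Queries elsewhere in or below layer $i$ do not change $m$.

The chain therefore receives at least $\log_2\big(2^{2^i}/(3S+2)\big)\ge2^{i-1}-r-3$ queries. For large $r$, every layer $i\ge r/2$ receives at least $2^{r-2}$ queries, for a total of $\Omega(r2^r)$. ∎

**Upper bound.** No taxonomy gives a larger loss.

**Theorem 4.5.** *For every taxonomy with $n\ge4$ items, the greedy algorithm asks $O(\Lambda\log\log n)$ queries on $P$.*

*Proof.* We first show that if all values are at most $K$, where $K\ge1$, then
$$|U|\le32K\max\{1,\ \Lambda/\log_2(2K)\}.\tag{5}$$
In the larger of the two sets of Lemma 2.3, a member is comparable to at most $2K$ members on average, counting itself. So there is a set of $u\ge|U|/4$ itemsets, each comparable to at most $4K$ members of that set. If $u<8K$, then (5) holds.

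Otherwise, pick $m=\lceil u/(8K)\rceil\le u/(4K)$ pairwise incomparable members one at a time. Each step has at least $u/2$ choices. Hence $2^\Lambda\ge(u/2)^m/m!\ge(2K)^m$, which gives (5).

By (5), at most $64\max\{1,\Lambda/(j+1)\}$ queries have value in $(2^{j-1},2^j]$. Sum this over $0\le j\le\lceil\log_2(n+1)\rceil$. Since $\Lambda\ge\log_2(n+1)$, the sum is $O(\Lambda\log\log n)$.

Finally, $P$ is a union of $n+1$ antichains, each of size at most $\Lambda$. So at most $\Lambda$ queries have value greater than $n+1$. ∎

## 5 Related Work

The model and the greedy rule are from [1]. That paper gives the lower bound $\Omega(2^d/\sqrt d)$ for every taxonomy of width $d$, which Theorem 4.2 matches whenever $N=O(2^d)$. Its chain partitioning algorithm is within a factor $O(\log n)$ of optimal. General results on greedy interactive covering [7] also give a logarithmic factor. Theorem 4.5 improves on both. A related rule, which balances the numbers of unclassified ancestors and descendants, was studied for average-case cost by Torvik and Triantaphyllou [16].

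For flat taxonomies, Hansel [8] determined the exact crowd complexity. For the grid $[h]^d$, Linial and Saks [12] obtained the order $h^{d-1}$ for fixed $d\ge2$. Falgas-Ravry, Räty and Tomon [6] proved that the binary logarithm of the number of antichains of the grid is within a factor $1+O((\log d)^3/d)$ of its width, which is $\Theta(h^{d-1}/\sqrt d)$. Their result is sharper than ours on grids. Its proof uses the normalized matching property, which general distributive lattices lack.

For general distributive lattices, Kahn and Saks [9] proved the conjecture of Faigle and Sands that the width is $o(N)$. The closest quantitative result known to us is that of Rey [14]: an antichain of size $w$ in $\mathbb Z^d$ has at least $c_dw^{d/(d-1)}$ pairwise meets. This gives width $O_d(N^{1-1/d})$. We do not recover that statement about meets. For lattices, however, we obtain the correct dependence on $d$, and we also bound thin sets, antichain counts and queries.

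Theorem 3.2 is a supersaturation result for convex sets. See [6, 13] for supersaturation in specific posets. Its use in Section 4 parallels the container method of Kleitman and Winston [10]. The monotone sequential construction in Lemma 3.3 is standard for measures satisfying the FKG lattice condition. The diagonal argument in Lemma 3.7 is familiar from the study of random $d$-dimensional orders (see, e.g., [2]).

## 6 Conclusion

For unrestricted itemsets and width at least two, we have determined the worst-case tradeoff between queries asked and itemsets left unclassified, up to constant factors, in terms of $N$ and $d$. Nearly equal disjoint chains give the hardest instances, and the greedy rule attains the whole tradeoff.

Two questions remain. We do not know whether grids are exactly extremal when $N^{1/d}$ is an integer. We also do not know whether the factor $\log\log n$ in Theorem 4.5 is needed for unrestricted itemsets, since the posets of Prop. 4.4 are not distributive lattices.

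## A Supplementary Proofs

*Proof (Lemma 3.5).* Rescale lengths so that $\Delta=1$. We have $g(z,\xi)=\prod_ig_i$, where $g_i$ is the probability that $\xi_i'$ lies in $I_i(z)-z_i+\xi_i$. This interval has length $s_i$ and left end $\xi_i-\alpha_i$. For fixed $z$, the $g_i$ are independent. Put $\theta=2/\ln(1/p)$, so that $p^{\theta/2}=1/e$ and $\theta\ge p$. We claim that
$$\mathbb E\,g_i^\theta\le e^{-p\sigma_i/4}.$$
This is trivial when $\sigma_i=0$.

Suppose that $\alpha_i\le1/4<s_i$. The event $\xi_i\ge1/2$ has probability $1-2^{-p}\ge p/2$. On this event, $g_i\le1-4^{-p}\le2p\le\sqrt p$. Hence
$$\mathbb E\,g_i^\theta\le1-\tfrac p2(1-1/e)\le e^{-p/4}.$$

Suppose that $s_i\le1/4$, and let $v=s_i^{p/2}=\Pr[\xi_i<\sqrt{s_i}]$. If $\xi_i\ge\sqrt{s_i}$, the interval starts at or after $\sqrt{s_i}/2$, beyond which the density is at most $2p/\sqrt{s_i}$. Then $g_i\le2p\sqrt{s_i}\le\sqrt{ps_i}$, and so $g_i^\theta\le v/e$. Using $1-v\le\ln(1/v)$, we get
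$$\mathbb E\,g_i^\theta\le v\big(1+(1-v)/e\big)\le v^{1-1/e}\le v^{1/2}=e^{-p\sigma_i/4}.$$

This proves the claim. By Markov's inequality,
$$\Pr[g>p^{7t}]\le e^{14t-p\sigma(z)/4}\le e^{-2t}<1/4.\qquad∎$$

*Proof (Lemma 3.6).* Let $z\sim\rho$ and put $w_i=\rho_1(I_i(z))^{-1/2}e^{-5\sigma_i}$. This depends only on $z_1,\dots,z_i$. We show that $\mathbb E[w_i\mid z_1,\dots,z_{i-1}]\le1.2$. The conditioning fixes a partition of $\mathbb R$ into intervals.

First consider the event $\sigma_i=0$. For an interval $I$ of the partition, let $I'=\{r\in I:r-\inf I>16\}$. Its contribution is $\rho_1(I')\rho_1(I)^{-1/2}\le\rho_1(I')^{1/2}$. The nonempty sets $I'$ are intervals at mutual distance at least $16$, so at most one meets $(-8,8)$. Among the others, the $j$-th on either side is at distance at least $8j$ from $0$. The total contribution is therefore at most $1+2\sum_{j\ge1}e^{-4j}\le1.1$.

Otherwise $\sigma_i\ge1$. Since $\Delta=64$, we have $e^{-\sigma_i}\le\min(s_i,1)$. By (2),
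$$w_i\le(2e^{|z_i|+1})^{1/2}e^{-9/2}.$$
As $\mathbb Ee^{|z_i|/2}=2$, this event contributes at most $2\sqrt2\,e^{-4}\le0.1$.

Now $\prod_iw_i=\sqrt N\,e^{-5\sigma(z)}$ and $N\ge2^d$. Hence $\mathbb Ee^{-5\sigma}\le(1.2/\sqrt2)^d\le0.85^d$. By Markov's inequality, $\Pr[\sigma<d/100]\le(0.85\,e^{1/20})^d\le0.9^d$. ∎

*Proof (Lemma 3.7).* We start with a fact about Lebesgue volume. Let $S$ be a measurable subset of an axis-parallel unit cube, let $v>0$, and suppose that $\mathrm{vol}\{y\in S:y\le z\}\le v$ for every $z\in S$. Then
$$\mathrm{vol}(S)\le4d\,v^{1/d}.\tag{6}$$
To see this, assume $v<1$ and cut the cube into cells of side $1/r$, where $r=\lfloor v^{-1/d}\rfloor$. The cells form at most $dr^{d-1}$ diagonals in direction $(1,\dots,1)$. On a diagonal meeting $S$, take a point of $S$ in the last cell that contains one. All earlier cells lie below that point, so $S$ has volume at most $r^{-d}+v\le2r^{-d}$ on this diagonal. Summing gives $\mathrm{vol}(S)\le2d/r\le4dv^{1/d}$.

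Now tile $\mathbb R^d$ by integer unit cubes. For a cube $J$, let $k\in\mathbb N^d$ list the distances of its sides from $0$. Each $k$ belongs to $2^d$ cubes. On $J$, the density $\rho$ lies between $e^{-d}m_k$ and $m_k=2^{-d}e^{-\|k\|_1}$.

By thinness, the points of $\tilde{\mathcal A}$ below any given point of $\tilde{\mathcal A}$ have $\rho$-measure at most $K/N$. So (6) applies to $\tilde{\mathcal A}\cap J$ with $v=e^dK/(Nm_k)$, and
$$\rho(\tilde{\mathcal A}\cap J)\le4ed\,\frac{K^{1/d}}{h}\,m_k^{1-1/d}.$$
Since $d\ge2$, we have $2^dm_k^{1-1/d}\le2e^{-\|k\|_1/2}$. A cube meeting $\{\|z\|_1>11d\}$ has $\|k\|_1>10d$, and
$$\sum_{\|k\|_1>10d}e^{-\|k\|_1/2}\le e^{-5d/2}(1-e^{-1/4})^{-d}\le2^{-d}.$$
The measure in question is therefore at most $8ed\,2^{-d}K^{1/d}/h$. By (4), $K^{1/d}\le2et$, so this is $O(t/(h\sqrt d))$. ∎
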